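\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[linktoc=page,colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Capacity of Attention by Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gating, in which one neuron multiplies the output of another, is a basic operation of attention. Baldi and Vershynin showed that a threshold gate of degree $d$ on $n$ inputs, gated by a second such gate, has capacity $2(1+o(1))n^{d+1}/d!$. Their proof rests on earlier theorems about hyperplane arrangements, Reed--Muller codes, and spans of random vectors and tensors. We give a proof that needs none of these. It replaces them by a one-page argument that interpolates random Boolean labels, and the deepest fact it uses is Sperner's theorem on antichains. Linear and polynomial gates are treated together, for all $d=o(\log n)$. We also derive the composition theorem and the capacities of synaptic gating and of gated layers.
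\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

{\it ``\ldots the art of being wise is the art of knowing what to overlook.''} William James (1890).

\section{Introduction}

An attention mechanism lets one part of a network modulate what another part computes. How much does the network gain from this? Baldi and Vershynin \cite{quarks} made the question precise by isolating the elementary attention circuits and counting the Boolean functions that they implement. Their main capacity theorem \cite[Theorem 6.1]{quarks} concerns output gating, the product of two threshold gates. The binary logarithm of the number of such products is $2n^2(1+o(1))$ for linear gates, and $2(1+o(1))n^{d+1}/d!$ for gates of degree $d$.

The proof of this theorem has two parts of very unequal difficulty. The first, multiplexing, shows that a gated pair has about twice the capacity of one gate. The second determines the capacity of one gate. It is imported from Zuev \cite{zuev} in the linear case and from \cite{poly} in the polynomial case, and it carries nearly all of the weight.

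Our contribution is a short replacement for the second part. The earlier proofs show that a large random set of vertices of the cube, suitably lifted, spans no further vertex. We never need such a statement. We start from an \emph{arbitrary} basis of lifted vertices and attach $o(n)$ random bits to each of its points. Interpolating these bits produces a threshold gate, and from the truth table of this gate one can read a list of $2^{o(n)}$ vertices that contains the basis. Since there are many bases, there must be many gates. For the first part we keep the multiplexing idea of \cite{feedforward,quarks}, and reduce its implementation to one formula.

Section~\ref{sec:review} fixes the notation and reviews earlier work. Section~\ref{sec:single} contains the interpolation argument. Section~\ref{sec:attention} completes the proof of the main theorem, and also proves the composition and synaptic gating theorems of \cite{quarks}. Section~\ref{sec:layers} treats gated layers. The Appendix proves the two classical lemmas that we use.

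\section{Cardinal Capacity: Background}
\label{sec:review}

\subsection{Capacity and Threshold Gates}

All logarithms are in base two. The capacity of a finite class $\mathcal A$ of functions is $C(\mathcal A)=\log|\mathcal A|$. For $d\ge1$, let $\TT(n;d)$ be the class of gates $\sign p:\{0,1\}^n\to\{-1,1\}$, where $p$ is a real polynomial of degree at most $d$ with no zero on the cube. Excluding zeros loses nothing, since ties can be broken by a small change of the bias. We may take $p$ to be multilinear, with $\binom{n}{\le d}=\sum_{j\le d}\binom nj$ coefficients. After scaling we may also assume $0<|p|<1$ on the cube, and we then call $p$ \emph{normalized}. In the $0/1$ encoding, the output $-1$ (false) is replaced by $0$.

\subsection{Capacity of Single Units: Earlier Work}

Zuev \cite{zuev} proved that $C(\TT(n;1))\sim n^2$. He combined a lower bound on the number of regions of a hyperplane arrangement with Odlyzko's theorem \cite{odlyzko} on spans of random sign vectors. Baldi and Vershynin \cite{poly} extended this to higher degrees. They started from a theorem of Abbe, Shpilka and Wigderson \cite{asw} on Reed--Muller codes, and deduced from it an analogue of Odlyzko's theorem for random tensors.

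Much sharper estimates are now available, due to Kahn, Koml\'os and Szemer\'edi \cite{kks} and Xie \cite{xie} for $d=1$, and to Anthony \cite{anthony} for all degrees. For fixed $d\ge2$, Anthony's proof uses the Reed--Muller weight estimates of Sberlo and Shpilka \cite{ss}. Luh's related work on random tensors \cite{luh} also relies on weight estimates.

The closest precedent that we know for our argument is the deletion lemma of \cite[Lemma 1]{anthony}. It too starts from an arbitrary independent set and examines the expansions of the other vertices. It breaks these expansions by deleting random points, which requires them all to be long, and gives no information for fixed $d$. We add random coordinates instead. Several other ingredients are borrowed. Counting gates through sets of vertices is Zuev's strategy, and Irmatov \cite{irmatov} also allows spans that contain extra vertices. The division into short and long linear combinations, the count of Boolean vectors in a subspace, and the use of the Littlewood--Offord lemma are all familiar from \cite{odlyzko}.

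\subsection{Two Classical Lemmas}

The first lemma gives our upper bounds, and the second is the only probabilistic estimate needed for the lower bounds.

\begin{lemma}[Chow \cite{chow}]
\label{lem:chow}
Fix a map $\Phi:\{0,1\}^n\to\{0,1\}^N$. At most $(2^n+1)^N$ functions have the form $\sign\ip{a}{\Phi(x)}$, with $a\in\R^N$ and $\ip{a}{\Phi(x)}$ never zero.
\end{lemma}

\begin{lemma}[Littlewood--Offord, Erd\H{o}s \cite{erdos}]
\label{lem:lo}
Let $\xi_1,\dots,\xi_N$ be independent uniform bits. If at least $s\ge1$ of the real numbers $\lambda_1,\dots,\lambda_N$ are nonzero, then $\sum_i\lambda_i\xi_i$ takes any given value with probability at most $1/\sqrt s$.
\end{lemma}

\section{Capacity of Single Units: Interpolation}
\label{sec:single}

In this section we give the new proof of the following estimate of \cite{zuev,poly}.

\begin{theorem}
\label{thm:single}
If $1\le d=o(\log n)$, then:
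\begin{equation}
C(\TT(n;d))=\frac{n^{d+1}}{d!}\,(1+o(1)).
\end{equation}
\end{theorem}

We divide the $n=m+t+1$ inputs into a vertex $x\in\{0,1\}^m$, a label $y\in\{0,1\}^t$, and one more bit $z$. Here $m\ge d$ and $t\ge1$ will be chosen at the end. Let $N=\binom{m}{\le d}$, and let $\phi(x)\in\{0,1\}^N$ list the values at $x$ of the multilinear monomials of degree at most $d$. The map $\phi$ is injective because $d\ge1$. Call a tuple of vertices $(x_1,\dots,x_N)$ a \emph{basis} if $\phi(x_1),\dots,\phi(x_N)$ is a basis of $\R^N$.

\subsection{Counting Bases}

The usual bound on the zeros of a polynomial shows that bases are plentiful.

\begin{lemma}
\label{lem:bases}
There are at least $2^{(m-d)N}$ bases.
\end{lemma}

\begin{proof}
A nonzero multilinear polynomial of degree at most $d$ is nonzero at $2^{m-d}$ or more vertices. Indeed, pick a monomial of top degree. Every assignment of the variables outside this monomial leaves its coefficient unchanged, and so extends to a vertex where the polynomial is nonzero.

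Now choose $x_1,x_2,\dots$ in turn. After $i<N$ choices, some $a\ne0$ is orthogonal to $\phi(x_1),\dots,\phi(x_i)$. Any $x$ with $\ip{a}{\phi(x)}\ne0$ preserves independence, and there are at least $2^{m-d}$ such $x$.
\end{proof}

\subsection{Interpolating Random Labels}

The key step is to find a polynomial map that is Boolean on a given basis and almost nowhere else. Fix an integer $s\ge1$ and put:
\begin{equation}
L=(2N)^s+2^m\bigl(2/\sqrt s\bigr)^t .
\end{equation}
For a map $P:\{0,1\}^m\to\R^t$, write $Z(P)=\{x: P(x)\in\{0,1\}^t\}$.

\begin{lemma}
\label{lem:labels}
For every basis $(x_1,\dots,x_N)$ there is a polynomial map $P:\{0,1\}^m\to\R^t$ of degree at most $d$ such that $x_1,\dots,x_N\in Z(P)$ and $|Z(P)|\le L$.
\end{lemma}

\begin{proof}
Expand $\phi(x)=\sum_i\lambda_i(x)\phi(x_i)$. Each $\lambda_i(x)$ is linear in $\phi(x)$, hence a polynomial in $x$ of degree at most $d$. Draw independent uniform labels $y_1,\dots,y_N\in\{0,1\}^t$ and set:
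\begin{equation}
P(x)=\sum_{i=1}^N\lambda_i(x)\,y_i .
\end{equation}
Then $P(x_i)=y_i$, so $x_i\in Z(P)$ for all $i$.

Call $x$ \emph{sparse} if at most $s$ of the numbers $\lambda_i(x)$ are nonzero. In that case $\phi(x)$ lies in the span of $\phi(x_{i_1}),\dots,\phi(x_{i_s})$ for one of the $N^s$ tuples of indices. Such a span contains at most $2^s$ Boolean vectors, because it projects injectively onto some set of at most $s$ coordinates. So there are at most $(2N)^s$ sparse vertices.

If $x$ is not sparse, then each of the $t$ independent coordinates of $P(x)$ lies in $\{0,1\}$ with probability at most $2/\sqrt s$, by Lemma~\ref{lem:lo}. Summing over $x$ gives $\mathbb E|Z(P)|\le L$, so some choice of labels works.
\end{proof}

\subsection{From Interpolants to Gates}

A single gate can record the set $Z(P)$ in its truth table.

\begin{lemma}
\label{lem:gate}
For every polynomial map $P:\{0,1\}^m\to\R^t$ of degree at most $d$ there is $f\in\TT(n;d)$ such that:
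\begin{equation}
\label{eq:read}
Z(P)=\{x:\ f(x,y,0)\ne f(x,y,1)\text{ for some }y\in\{0,1\}^t\}.
\end{equation}
\end{lemma}

\begin{proof}
Choose $w\in\R^t$ orthogonal to none of the finitely many nonzero vectors $y-P(x)$. Scale it so that $|\ip{w}{y-P(x)}|>1$ whenever $y\neq P(x)$, and set:
\begin{equation}
f(x,y,z)=\sign\bigl(\ip{w}{y-P(x)}+2z-1\bigr).
\end{equation}
The bit $z$ changes the output exactly when $y=P(x)$.
\end{proof}

It remains to compare the number of bases with the number of gates.

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Assign to each basis a map $P$ by Lemma~\ref{lem:labels}, and then a gate $f$ by Lemma~\ref{lem:gate}. By \eqref{eq:read}, the gate determines a set of at most $L$ vertices that contains the basis. Hence each gate is assigned to at most $L^N$ bases, and Lemma~\ref{lem:bases} gives:
\begin{equation}
\label{eq:key}
C(\TT(n;d))\ge N\,(m-d-\log L).
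\end{equation}
For large $n$, take $s=\lceil4\sqrt n\,\rceil$, $t=\lceil4n/\log n\rceil$ and $m=n-t-1$. Then $(2/\sqrt s)^t\le n^{-t/4}\le2^{-n}$, so $L\le(2N)^s+1$. Since $N\le(m+1)^d\le n^d$, we get $\log L=O(d\sqrt n\log n)=O(n/\log n)$. Also $N\ge\binom md\ge(m-d)^d/d!$. Therefore:
\begin{equation}
C(\TT(n;d))\ge\Bigl(1-O\Bigl(\frac1{\log n}\Bigr)\Bigr)^{d+1}\frac{n^{d+1}}{d!}
=(1-o(1))\frac{n^{d+1}}{d!}.
\end{equation}
In the other direction, Lemma~\ref{lem:chow} applied to the monomials in $n$ variables gives:
\[
C(\TT(n;d))\le(n+1)\binom{n}{\le d}
\le(n+1)\frac{n^d}{d!}\sum_{i\ge0}\Bigl(\frac dn\Bigr)^i
=(1+o(1))\frac{n^{d+1}}{d!}.\qedhere
\]
\end{proof}

\section{Capacity of Gated Units}
\label{sec:attention}

We now pass from one gate to several. The method in this section and the next is the multiplexing of \cite{feedforward,quarks}: a few inputs shift the biases of the gates, and thereby select which gate is visible at the output.

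\subsection{Output Gating: Two Gates}

The main theorem \cite[Theorem 6.1]{quarks} needs only one selecting input.

\begin{theorem}
\label{thm:main}
Let $1\le d=o(\log n)$. In both the $\pm1$ and the $0/1$ encodings, the class of products of two threshold gates of degree at most $d$ on $n$ inputs has capacity:
\begin{equation}
2\,\frac{n^{d+1}}{d!}\,(1+o(1)).
\end{equation}
In particular, for linear gates the capacity is $2n^2(1+o(1))$.
\end{theorem}

\begin{proof}
Let $f=\sign p$ and $g=\sign q$ belong to $\TT(n-1;d)$, with $p,q$ normalized. With one more input $z$, consider the gates $\sign(p(x)+z)$ and $\sign(q(x)+1-z)$. Their outputs are $(f(x),1)$ at $z=0$ and $(1,g(x))$ at $z=1$. In either encoding, their product therefore determines both $f$ and $g$. Thus the number of products is at least $|\TT(n-1;d)|^2$. It is at most the number of pairs, $|\TT(n;d)|^2$. Apply Theorem~\ref{thm:single} to both bounds, noting that $(n-1)^{d+1}\sim n^{d+1}$.
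\end{proof}

\subsection{Output Gating: Arbitrary Boolean Operators}

The product can be replaced by any operator $B:\{-1,1\}^k\to\{-1,1\}$ that is \emph{irreducible}, meaning that it depends on each of its variables. Let $\TT_B(n;d_1,\dots,d_k)$ be the class of functions $B(F_1,\dots,F_k)$ with $F_j\in\TT(n;d_j)$. The next statement is \cite[Theorem 6.5]{quarks}. Formula \eqref{eq:mux} below condenses the construction made there in four lemmas.

\begin{theorem}[Composition]
\label{thm:composition}
If $B$ is irreducible, $n\ge k-1$ and $d_1,\dots,d_k\ge1$, then:
\begin{equation}
\prod_{j=1}^k|\TT(n-k+1;d_j)|\le|\TT_B(n;d_1,\dots,d_k)|\le\prod_{j=1}^k|\TT(n;d_j)|.
\end{equation}
For $k=2$, the lower bound holds even for the intersection of the classes $\TT_B(n;d_1,d_2)$ over all ten irreducible operators $B$.
\end{theorem}

\begin{proof}
The upper bound counts the tuples $(F_1,\dots,F_k)$. For the lower bound, irreducibility gives for each $i$ a point $(a_{i1},\dots,a_{ik})$ at which $B=1$, and at which flipping the $i$th coordinate makes $B=-1$. Let $f_j=\sign p_j\in\TT(n-k+1;d_j)$, with $p_j$ normalized. Take new inputs $z_1,\dots,z_{k-1}$, abbreviate $z_k=1-z_1-\dots-z_{k-1}$, and define:
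\begin{equation}
\label{eq:mux}
F_j(x,z)=\sign\Bigl(a_{jj}\,p_j(x)+\sum_{i\ne j}a_{ij}z_i\Bigr).
\end{equation}
The sum over $i$ is an integer, so the argument never vanishes and $F_j\in\TT(n;d_j)$. On the slice where $(z_1,\dots,z_k)$ is the $i$th unit vector, we have $F_j=a_{ij}$ for $j\ne i$ and $F_i=a_{ii}f_i(x)$. Hence $B(F_1,\dots,F_k)=f_i(x)$ on that slice, and the composite function determines $(f_1,\dots,f_k)$. When $k=2$ the two slices cover the cube, so the composite function is the same for every $B$.
\end{proof}

\subsection{Synaptic Gating}

In full synaptic gating, the output of a gate $g$ multiplies every coefficient of $p$, including the bias. In the $\pm1$ encoding, $\sign(gp)=g\sign p$. In the $0/1$ encoding, $H(gp)=gH(p)$, where $H$ is the Heaviside function with $H(0)=0$. The resulting class is thus the one counted in Theorem~\ref{thm:main}, which gives \cite[Theorem 6.6]{quarks}.

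\section{Capacity of Gated Layers}
\label{sec:layers}

Finally, consider a hidden layer of $M$ units, each the product of two linear threshold gates of the $n$ inputs, followed by one linear threshold output gate. The following is the asymptotic formula of \cite[Theorem 7.1]{quarks}.

\begin{theorem}
If $1\le M\le2^{o(n)}$, then in either encoding this architecture has capacity $2Mn^2(1+o(1))$.
\end{theorem}

\begin{proof}
There are at most $|\TT(n;1)|^{2M}$ hidden layers. For each of them, apply Lemma~\ref{lem:chow} to the $M$ hidden outputs, written as bits, and the constant $1$. This bounds the capacity by $2M\,C(\TT(n;1))+(M+1)(n+1)=2Mn^2(1+o(1))$.

For the lower bound, reserve $\ell=\lceil\log M\rceil=o(n)$ inputs $u$ and choose distinct addresses $u_1,\dots,u_M\in\{0,1\}^\ell$. The Hamming distance $\delta_i(u)$ from $u$ to $u_i$ is affine in $u$. Take any products $h_1,\dots,h_M$ of two linear gates of the other inputs $x$, and let $p_i,q_i$ be normalized polynomials for the factors of $h_i$. Build hidden unit $i$ from the gates:
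\begin{equation}
\sign\bigl(p_i(x)-\delta_i(u)\bigr)\quad\text{and}\quad\sign\bigl(q_i(x)+\delta_i(u)\bigr).
\end{equation}
At $u=u_i$ their product is $h_i(x)$. Elsewhere the first is false and the second is true, so the product is false in either encoding. With an OR gate at the output, the network computes $h_i(x)$ at address $u_i$, and so determines $(h_1,\dots,h_M)$. By Theorem~\ref{thm:main}, the capacity is at least $2M(n-\ell)^2(1+o(1))$.
\end{proof}

\section{Conclusion}

The leading term of the capacity of gating follows from three elementary observations and multiplexing. The cube has many bases, random labels confine each basis to a short list, and a gate can record that list. The economy comes from not trying to recover the basis exactly. Each of its points carries about $n$ bits, and we allow $o(n)$ of them to be lost.

This loss limits the precision of the method. For fixed $d$ the relative error is $O(1/\log n)$, the same order as in \cite{zuev,poly}. That suffices for the theorems of \cite{quarks} proved above, but it does not reach the finer estimates of \cite{kks,xie,anthony}. It would be interesting to know whether shorter labels can recover some of those estimates.

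\section{Appendix: Proofs of Lemmas \ref{lem:chow} and \ref{lem:lo}}

Both arguments are the classical ones.

\begin{proof}[Proof of Lemma~\ref{lem:chow}]
Associate with $f=\sign\ip{a}{\Phi}$ the vector $\sum_{x:f(x)=1}\Phi(x)\in\{0,\dots,2^n\}^N$. If another function $g$ with values $\pm1$ has the same vector, then:
\begin{equation}
\sum_x\bigl(f(x)-g(x)\bigr)\ip{a}{\Phi(x)}=0.
\end{equation}
Every term with $f(x)\ne g(x)$ is positive and all the others vanish. Hence $f=g$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lo}]
Choose $s$ bits with nonzero coefficients and condition on the rest. Replacing $\xi_i$ by $1-\xi_i$ where necessary, and shifting the target value, we may assume that these $s$ coefficients are positive. The subsets of an $s$-element set that produce the target value then form an antichain. By Sperner's theorem \cite{sperner}, such an antichain has at most $\binom{s}{\lfloor s/2\rfloor}\le2^s/\sqrt s$ members.
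\end{proof}

\end{document}
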